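\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algpseudocode,hyperref}

\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{On Stopping Motzkin's Method for Inconsistent Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Motzkin's method does not converge on an inconsistent linear system, so it needs a stopping rule. Haddock and Needell stop it once the largest residual is at most $c=4$ times the largest entry of the error. We ask how far this constant can be lowered, and find a sharp threshold of computability at $c=2$. For every $c\ge 2$, including the endpoint, the method stops on every inconsistent system. For every $1\le c<2$ it is undecidable whether the method stops, even on one fixed rational system with ten unknowns and condition number one. For $1<c<2$ the question remains PSPACE-hard when every iteration may suffer errors of inverse polynomial size.
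\end{abstract}

\maketitle

\section{Introduction}

Let $A\in\R^{m\times n}$ and $\ve b\in\R^m$ describe an overdetermined linear system which may have no solution. Vectors are written in bold, $\|\cdot\|$ is the Euclidean norm, and the rows $\ve a_i^T$ of $A$ always have norm one. Given a desired solution $\ve x$, such as the least squares solution, we write
\[
\ve e=A\ve x-\ve b,\qquad \eps=\|\ve e\|_\infty .
\]
We call $\ve x$ a \emph{Chebyshev solution} if it minimizes $\eps$.

Kaczmarz methods treat such a system by projecting onto one equation at a time. With random selection, the iterates approach $\ve x$ linearly in expectation, down to a horizon set by the error \cite{SV,Needell}. Motzkin's method \cite{Agmon,MS} selects an equation with the largest residual; see \cite{Nutini,HM} for its rate on consistent systems. On infeasible systems, much is known about the boundedness of iterations of this type \cite{AH,Harks}. Motzkin's iterates cannot converge there, however, since each step has length at least $\min_{\ve y}\|A\ve y-\ve b\|_\infty$. Haddock and Needell \cite{HN} therefore run the method until
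\begin{equation}\label{stop}
\|A\ve x_k-\ve b\|_\infty\le c\,\|\ve e\|_\infty ,
\end{equation}
with $c=4$; see Algorithm \ref{alg}. They prove an accelerated rate up to that moment, bound the final error, and propose \eqref{stop} as the signal for switching to random selection. A smaller $c$ gives a better guarantee, provided that the signal ever comes. \emph{How far can the constant be lowered, and beyond that point, can one tell whether the method will stop?}

\begin{algorithm}
\caption{Motzkin's method with stopping constant $c$}\label{alg}
\begin{algorithmic}[1]
\State $k\gets 0$
\While{$\|A\ve x_k-\ve b\|_\infty>c\,\eps$}
\State choose any $i$ maximizing $|\ve a_i^T\ve x_k-b_i|$
\State $\ve x_{k+1}\gets\ve x_k-(\ve a_i^T\ve x_k-b_i)\ve a_i$ and $k\gets k+1$
\EndWhile
\State \textbf{return} $\ve x_k$
\end{algorithmic}
\end{algorithm}

Part of the answer is classical. Motzkin's method is Polyak's subgradient method for $\|A\ve y-\ve b\|_\infty$ with target value zero. The analysis of underestimated targets by Allen, Helgason, Kennington and Shetty \cite{AHKS} thus shows that it stops when $c>2$. The system $y=1$, $y=-1$ shows that it can fail to stop when $c<2$. These facts do not decide the case $c=2$, and they do not say which runs stop when $c<2$.

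Greedy projections are known to behave irregularly on consistent problems. Davis, Mallat and Avellaneda \cite{DMA} found chaotic behavior in matching pursuit, and Borodin and Kopeck\'a \cite[Theorem 5]{BK} constructed remotest projections whose order never becomes cyclic. In a different direction, general piecewise affine maps of the plane can simulate Turing machines \cite{KCG}, and predicting the simplex method or online gradient descent is PSPACE-hard \cite{FS,CRW}. Those results do not apply to Motzkin's method, where each branch is an orthogonal projection and the same hyperplanes also dictate the choice of branch.

\subsection{Contribution}
We first show that the method stops after finitely many iterations at $c=2$ (Theorem \ref{thm:two}). In particular, on every inconsistent system it reaches a point whose largest residual is at most twice the optimum. This is a counterpart, for inconsistent systems, of the finite termination theorem of Motzkin and Schoenberg for reflections \cite{MS}. Next we show that for $1\le c<2$ no algorithm can decide whether the method stops (Theorem \ref{thm:undec}). On a single perfectly conditioned system, one cannot even distinguish runs that land exactly on the least squares solution from runs whose residual always stays near $2\eps$. That construction needs exact arithmetic, so we give a second one which corrects its own errors. It yields PSPACE-hardness and exponentially long runs for the inexact method (Theorem \ref{thm:robust}). All results hold however ties are broken.

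\section{Termination of Motzkin's Method}

Write $r_k=\|A\ve x_k-\ve b\|_\infty$. If row $i$ is selected at $\ve x_k$ and $\sigma$ is the sign of its residual, put $\ve v_k=\sigma\ve a_i$ and $\eps_k=\sigma e_i\le\eps$. Then $\ve x_{k+1}=\ve x_k-r_k\ve v_k$, and for every $\ve y$,
\begin{equation}\label{oriented}
\ve v_k^T(\ve y-\ve x)+\eps_k=\sigma(\ve a_i^T\ve y-b_i)\le\|A\ve y-\ve b\|_\infty .
\end{equation}
The left side equals $r_k$ at $\ve y=\ve x_k$ and zero at $\ve y=\ve x_{k+1}$. Our first lemma records the computation behind \cite[Lemma 1]{HN} and \cite{AHKS}.

\begin{lemma}\label{lem:energy}
The iterates satisfy
\[
\|\ve x_{k+1}-\ve x\|^2=\|\ve x_k-\ve x\|^2-r_k(r_k-2\eps_k).
\]
If $\eps>0$ and $c>2$, Algorithm \ref{alg} stops within $\|\ve x_0-\ve x\|^2/(c(c-2)\eps^2)$ iterations.
\end{lemma}

\begin{proof}
Expand $\|\ve x_k-\ve x-r_k\ve v_k\|^2$ and use $\ve v_k^T(\ve x_k-\ve x)=r_k-\eps_k$. While $r_k>c\eps$, each iteration lowers the squared distance by at least $c(c-2)\eps^2$.
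\end{proof}

At $c=2$ this argument allows the residuals to tend to $2\eps$ from above. When $\eps=0$ that can indeed happen, as with two lines meeting at an acute angle. To exclude it when $\eps>0$, we show that such a run would have only finitely many limit points.

\begin{lemma}\label{lem:finite}
Let $(\ve x_k)$ be a bounded sequence in $\R^n$ with $\ve x_{k+1}-\ve x_k\in\R\ve v_k$, where the $\ve v_k$ belong to a finite set of unit vectors. If $\ve v_k^T\ve x_k\to\alpha$ and $\ve v_k^T\ve x_{k+1}\to\beta$, then $(\ve x_k)$ has finitely many limit points.
\end{lemma}

\begin{proof}
Say that a pair $k\le l$ \emph{spans} the subspace $V=\operatorname{span}(\ve v_k,\dots,\ve v_{l-1})$. Only finitely many subspaces arise in this way. Let $P_V$ be the orthogonal projection onto $V$. Let $F_V$ consist of all limits of $P_V\ve x_k$, and all limits of $P_V\ve x_l$, along sequences of pairs that span $V$ and have $k\to\infty$. We prove by induction on $\dim V$ that $F_V$ is finite. This is clear for $V=\{\ve 0\}$.

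Let $V\ne\{\ve 0\}$ and suppose that $P_V\ve x_k\to\ve y$ along such a sequence. For each pair, let $j$ be the first index for which $\ve v_k,\dots,\ve v_j$ span $V$. Then $(k,j)$ spans a hyperplane $W$ of $V$. After passing to a subsequence, $W$ and $\ve v=\ve v_j$ are fixed and $P_V\ve x_j\to\ve y'$. We then have
\[
P_W\ve y,\ P_W\ve y'\in F_W,\qquad \ve y-\ve y'\in W,\qquad \ve v^T\ve y'=\alpha .
\]
Since $V=W+\R\ve v$, the vector $\ve y'\in V$ is determined by $P_W\ve y'$ and $\ve v^T\ve y'$. Moreover $\ve y=\ve y'+P_W\ve y-P_W\ve y'$. By induction there are finitely many possibilities for $\ve y$. For limits of $P_V\ve x_l$, take the last $j$ for which $\ve v_j,\dots,\ve v_{l-1}$ span $V$, and argue in the same way with the pair $(j+1,l)$ and the limit $\ve v_j^T\ve x_{j+1}\to\beta$.

Finally, let $V$ be spanned by the vectors that occur infinitely often among the $\ve v_k$. For all large $k$, the component $\ve x_k-P_V\ve x_k$ is constant and some pair $(k,l)$ spans $V$. Hence all limit points lie in one translate of $F_V$.
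\end{proof}

We can now compare the run with the path that it traces through its limit points.

\begin{theorem}\label{thm:two}
Let $A$, $\ve b$ and $\ve x$ be arbitrary with $\ve e=A\ve x-\ve b\ne\ve 0$. From every starting point, Motzkin's method reaches an iterate with $\|A\ve x_k-\ve b\|_\infty\le 2\|\ve e\|_\infty$.
\end{theorem}

\begin{proof}
Translate so that $\ve x=\ve 0$, and suppose that $\xi_k=r_k-2\eps>0$ for all $k$. By Lemma \ref{lem:energy},
\[
\|\ve x_k\|^2-\|\ve x_{k+1}\|^2\ge 2\eps\bigl(\xi_k+2(\eps-\eps_k)\bigr).
\]
Thus the iterates are bounded, $\xi_k\to0$, and $\eps_k\to\eps$. Since $\eps_k$ takes finitely many values, $\eps_k=\eps$ for large $k$, and then
\[
\ve v_k^T\ve x_k=\eps+\xi_k,\qquad \ve v_k^T\ve x_{k+1}=-\eps .
\]
By Lemma \ref{lem:finite}, the set $Y$ of limit points is finite. Write $\ve x_k=\ve y_k+\ve d_k$ with $\ve y_k\in Y$ and $\ve d_k\to\ve 0$. The quantities $\ve y_{k+1}-\ve y_k+2\eps\ve v_k$ and $\ve v_k^T\ve y_k-\eps$ tend to zero and take finitely many values, so they eventually vanish. For all large $k$ we therefore have
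\begin{gather*}
\ve y_{k+1}=\ve y_k-2\eps\ve v_k,\qquad \ve v_k^T\ve y_k=\eps,\qquad \ve v_k^T\ve y_{k+1}=-\eps,\\
\ve d_{k+1}=\ve d_k-\xi_k\ve v_k,\qquad \ve v_k^T\ve d_{k+1}=0 .
\end{gather*}

Fix $\ve y\in Y$ and put $\Phi_k=\ve d_k^T(\ve y_k-\ve y)$. Since $\ve d_{k+1}$ is orthogonal to $\ve y_{k+1}-\ve y_k$,
\begin{equation}\label{phi}
\Phi_{k+1}=\ve d_{k+1}^T(\ve y_k-\ve y)=\Phi_k-\xi_k(\eps-\ve v_k^T\ve y).
\end{equation}
We have $\|A\ve y-\ve b\|_\infty=\lim r_k=2\eps$, so \eqref{oriented} gives $\ve v_k^T\ve y\le\eps$ for large $k$. Choose large $K<L$ with $\ve y_K=\ve y_L=\ve y$. Then $\Phi_K=\Phi_L=0$ and $\ve v_{L-1}^T\ve y=-\eps$. Summing \eqref{phi} yields the contradiction
\[
0=\sum_{k=K}^{L-1}\xi_k(\eps-\ve v_k^T\ve y)\ge 2\eps\,\xi_{L-1}>0. \qedhere
\]
\end{proof}

The hybrid method of \cite{HN} may therefore use the constant $2$, and its switch is still certain to occur. The proof also applies to the relaxation method for inequalities $A\ve y\le\ve b$, with $\sigma=1$, $r_k=\max_i(\ve a_i^T\ve x_k-b_i)$ and $\eps=\max_ie_i>0$.

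\subsection{Undecidability below the threshold}

The proof above produced a finite set of points between which the method moves by steps of length exactly $2\eps$. We now use such a set as the finite control of a computer. The small displacement $\ve d_k$ will be its memory.

The control needs only four coordinates. Given a bipartite directed graph and a rational $\tau_s\in[0,1]$ for each vertex $s$, define $\ve w_s\in\Q^4$ by
\begin{equation}\label{vertex}
\ve w_s=\frac{(1-\tau_s^2,\,2\tau_s,\,0,\,0)}{1+\tau_s^2}\qquad\text{or}\qquad
\ve w_s=\frac{(0,\,0,\,1-\tau_s^2,\,2\tau_s)}{1+\tau_s^2},
\end{equation}
according to the side containing $s$. These are unit vectors with nonnegative entries. Vectors on opposite sides are orthogonal, and $\|\ve w_s-\ve w_t\|\ge|\tau_s-\tau_t|$ for all $s,t$.

By a \emph{labeled graph} we mean a finite bipartite directed graph that contains a directed cycle, has exactly one vertex $\omega$ without outgoing edges, and has a label $\ve g\in\Q^p$ with $\|\ve g\|^2=2$ on each edge. No two labels may be parallel. Its \emph{greedy walk} acts on pairs $(s,\ve u)$ with $s\ne\omega$ and $\ve u\in\R^p$. It chooses an edge $s\to t$ whose label maximizes $|\ve g^T\ve u|$ and moves to
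\[
\bigl(t,\ \ve u-\tfrac12(\ve g^T\ve u)\ve g\bigr).
\]
The update of $\ve u$ is an orthogonal projection, so $\|\ve u\|$ never increases. We represent each edge by two orthogonal equations, chosen so that the effects of the memory on the control coordinates cancel.

\begin{lemma}\label{lem:graph}
For every labeled graph there are vectors $\ve w_s\in\Q^4$, a number $\rho_0>0$, and a rational system with $n=p+4$ unknowns and $A^TA=\frac mnI$, such that the following hold.
\begin{enumerate}
\item[(i)] The least squares solution is $\ve x=\ve 0$. It is a Chebyshev solution, and $\eps=1/2$.
\item[(ii)] If $\ve x_k=(\ve w_s,\ve u)$ with $s\ne\omega$ and $\|\ve u\|<\rho_0$, then $r_k,r_{k+1}\ge1-\|\ve u\|$. Moreover $\ve x_{k+2}=(\ve w_t,\ve u')$, where $(s,\ve u)\to(t,\ve u')$ is a step of the greedy walk.
\item[(iii)] If $\ve x_k=(\ve w_\omega,\ve 0)$, then $r_k=1$ and $\ve x_{k+1}=\ve 0$.
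\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\delta\in(0,1)$ with $|\ve g^T\ve g'|\le2-2\delta$ for the labels of any two different edges. Choose distinct $\tau_s$ in \eqref{vertex}, so small that vectors on the same side have inner product at least $1-\delta$. For an edge $s\to t$ with label $\ve g$, put
\[
\ve a^\pm=\tfrac12(\ve w_s-\ve w_t,\ \pm\ve g).
\]
These two vectors are orthonormal. Let $Y$ consist of all points $(\ve w_s,\ve 0)$ and, for each edge, the two points
\[
(\ve w_s,\ve 0)-\ve a^\pm=\tfrac12(\ve w_s+\ve w_t,\ \mp\ve g).
\]
All points of $Y$ have norm one. The system, in the unknown $\ve y$, has four groups of equations.
\begin{enumerate}
\item[(E1)] For each edge, take $(\ve a^+)^T\ve y=-1/2$ and $(\ve a^-)^T\ve y=-1/2$.
\item[(E2)] Take $(\ve w_\omega,\ve 0)^T\ve y=0$.
\item[(E3)] For each row $\ve a$ of (E1), take two copies of $\ve a^T\ve y=1/4$.
\item[(E4)] For each equation so far, extend its row to a rational orthonormal basis in which none of the $n-1$ new vectors is parallel to a point of $Y$. Add the new vectors as rows, with right-hand side zero.
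\end{enumerate}
The extensions in (E4) exist. A Householder reflection gives one rational extension. Its new vectors can then be rotated away from finitely many directions, since the Cayley transform shows that rational matrices are dense in $SO(n-1)$.

The rows form a union of orthonormal bases, so $A^TA=\frac mnI$. The contributions of (E1) and (E3) to $A^T\ve b$ cancel, so the least squares solution is $\ve 0$ and $\eps=\|\ve b\|_\infty=1/2$. The rows of (E1) along a directed cycle sum to zero. Their residuals therefore average $1/2$ at every point, which proves (i).

We next compute the residuals on $Y$. Let $\ve a$ be a row of (E1), belonging to an edge $s'\to t'$ with label $\ve g'$. At $\ve y=(\ve w_s,\ve 0)$,
\[
\ve a^T\ve y=\tfrac12(\ve w_{s'}-\ve w_{t'})^T\ve w_s\in[-\tfrac12,\tfrac12],
\]
and the value is $1/2$ exactly when $s'=s$. At $\ve y=(\ve w_s,\ve 0)-\ve a^\pm$, we have $(\ve a^\pm)^T\ve y=-1/2$ and $(\ve a^\mp)^T\ve y=1/2$. If $\ve a$ belongs to any other edge, then at this point
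\[
|\ve a^T\ve y|\le\tfrac14\bigl|(\ve w_{s'}-\ve w_{t'})^T(\ve w_s+\ve w_t)\bigr|+\tfrac14|\ve g^T\ve g'|\le\tfrac\delta4+\tfrac{2-2\delta}4<\tfrac12 .
\]
Thus on $Y$ the residuals of (E1) lie in $[0,1]$, and those of (E3) have magnitude at most $3/4$. Those of (E2) and (E4) have magnitude less than one, except for (E2) at $(\ve w_\omega,\ve 0)$. The largest residual at each point of $Y$ is therefore one, and it is attained precisely
\begin{itemize}
\item at $(\ve w_s,\ve 0)$ with $s\ne\omega$, by the equations (E1) of the edges leaving $s$;
\item at $(\ve w_s,\ve 0)-\ve a^\pm$, by the equation (E1) with row $\ve a^\mp$;
\item at $(\ve w_\omega,\ve 0)$, by (E2).
\end{itemize}
This proves (iii). Since $Y$ is finite, all other residuals on $Y$ have magnitude at most $1-2\rho_0$ for some $\rho_0>0$. Within distance less than $\rho_0$ of a point of $Y$, only a listed equation can be selected.

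Now let $\ve x_k=(\ve w_s,\ve u)$ be as in (ii). The listed equations have residuals $1\pm\frac12\ve g^T\ve u$, so the method selects a row $\ve a^\pm$ of an edge maximizing $|\ve g^T\ve u|$. Projections are nonexpansive, so $\ve x_{k+1}$ is within $\|\ve u\|$ of $(\ve w_s,\ve 0)-\ve a^\pm$. Hence $\ve a^\mp$ is selected next, and $r_k,r_{k+1}\ge1-\|\ve u\|$. Together the two projections send $(\ve w_s,\ve 0)$ to $(\ve w_t,\ve 0)$. They project the displacement $(\ve 0,\ve u)$ onto the orthogonal complement of
\[
\operatorname{span}(\ve a^+,\ve a^-)=\operatorname{span}\bigl((\ve w_s-\ve w_t,\ve 0),\ (\ve 0,\ve g)\bigr),
\]
which turns it into $(\ve 0,\ve u-\frac12(\ve g^T\ve u)\ve g)$.
\end{proof}

It remains to program the greedy walk. A \emph{two-counter machine} has two nonnegative integer counters and finitely many instructions, one of which is ``halt.'' Every other instruction has one of two forms: ``increment counter $j$ and go to $s'$,'' or ``if counter $j$ is zero go to $s'$, otherwise decrement it and go to $s''$.'' By a theorem of Minsky \cite[Chapter 14]{Minsky}, there is such a machine for which the set $H$ of integers $N\ge0$ such that it halts from the counter values $(N,0)$ is undecidable. We fix this machine. Each counter will be stored as a ratio of two shrinking coordinates; the example in \cite{BK} also branches by comparing two such coordinates.

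\begin{theorem}\label{thm:undec}
There is a rational system with ten unknowns and condition number one, whose least squares solution $\ve x$ is also a Chebyshev solution, with the following property. For every $c\in[1,2)$ there is a computable sequence of rational starting points $\ve x_0^{(N)}$ such that
\begin{enumerate}
\item[(i)] if $N\in H$, Algorithm \ref{alg} stops and returns exactly $\ve x$;
\item[(ii)] if $N\notin H$, Algorithm \ref{alg} never stops.
\end{enumerate}
Consequently it is undecidable whether Algorithm \ref{alg} stops on this system from a given rational point. For the runs that do stop, the number of iterations has no computable bound in terms of the starting point.
\end{theorem}

\begin{proof}
Take $p=6$ and an orthogonal basis $\ve f_1,\dots,\ve f_6$ of $\Q^6$ with $\|\ve f_i\|^2=2$, using $(1,1)$ and $(1,-1)$ in each pair of coordinates. Between instructions the memory will be $\ve u=\sum_{i=1}^4u_i\ve f_i$ with all $u_i>0$.

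For $1\le i\le4$, an \emph{$i$-path} consists of two consecutive edges with labels
\[
\ve g=\tfrac45\ve f_i+\tfrac35\ve h\qquad\text{and}\qquad\ve h .
\]
Here $\ve h\in\operatorname{span}(\ve f_5,\ve f_6)$ is rational and $\|\ve h\|^2=2$. There are infinitely many such vectors, and we use nonparallel ones for different paths. We have $\ve g^T\ve u=\frac85u_i$. The first edge subtracts $\frac45u_i\ve g$ from $\ve u$, and the second removes the resulting multiple of $\ve h$. An $i$-path therefore multiplies $u_i$ by $q=9/25$ and changes nothing else.

Encode the counter values $N_1,N_2$ by
\[
u_1=2q^{N_1}u_2,\qquad u_3=2q^{N_2}u_4 .
\]
Create a vertex for each instruction. We describe the instructions for the first counter; those for the second use the indices $3,4$ in place of $1,2$. An increment is a $1$-path to $s'$. From a test there are two routes: a $1$-path followed by a $2$-path, leading to $s'$, and a single $2$-path, leading to $s''$. If $N_1=0$, then $u_1>u_2$, so the greedy walk takes the first route and $N_1$ is unchanged. If $N_1\ge1$, then $u_1\le\frac{18}{25}u_2$, so it takes the second route and $N_1$ decreases by one. From the halting instruction, a path with labels $\ve f_1,\ve f_2,\ve f_3,\ve f_4$ leads to $\omega$ and sets $\ve u$ to zero.

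All these routes have even length and their own interior vertices, so the graph is bipartite. No two labels are parallel. There is a directed cycle because the machine runs forever on some input. Apply Lemma \ref{lem:graph} to this graph. Given $c$, fix a positive rational $\rho<\min(\rho_0,1-c/2)$. With $s_0$ the first instruction, put
\[
\ve x_0^{(N)}=\Bigl(\ve w_{s_0},\ \tfrac\rho5\bigl(2q^N\ve f_1+\ve f_2+2\ve f_3+\ve f_4\bigr)\Bigr).
\]
The memory has norm at most $\rho\sqrt{20}/5<\rho$. By Lemma \ref{lem:graph}(ii), the method simulates the machine, and $r_k\ge1-\rho>c\eps$ throughout the simulation. If $N\notin H$, this continues forever. If $N\in H$, the method reaches $(\ve w_\omega,\ve 0)$ and then $\ve 0=\ve x$, where the residual is $\eps\le c\eps$. A computable bound on the length of the stopping runs would bound the halting time of the machine and so decide $H$.
\end{proof}

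By translation, one can equally fix $A$, the error $\ve e$ and the starting point $\ve x_0=\ve 0$, and take $\ve b$ as the input. Note also that for $c<1$ the method never stops when $\ve x$ is a Chebyshev solution and $\eps>0$. Theorems \ref{thm:two} and \ref{thm:undec} cover all remaining values of $c$.

\subsection{Hardness for the inexact case}

The memory in Theorem \ref{thm:undec} tends to zero, so rounding would eventually destroy it. We now allow errors in every iteration. An \emph{$\eta$-run} from $\ve x_0$ starts within distance $\eta$ of $\ve x_0$. In each iteration it selects any equation whose absolute residual is within $\eta$ of the largest, and moves to any point within distance $\eta$ of the corresponding projection.

We will store bits at a fixed amplitude. A \emph{flip program} has a memory $\ve u\in\{\pm1\}^p$ and finitely many vertices. Each non-halting vertex $s$ has a bit index $j(s)$ and two successors $t(s,1)$ and $t(s,-1)$. In the configuration $(s,\ve u)$, the program moves to $t(s,u_{j(s)})$ and negates $u_{j(s)}$.

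It is PSPACE-hard to decide whether a flip program with one halting vertex halts from a given configuration. Indeed, consider a Turing machine that uses $p$ binary tape cells and halts exactly when it accepts. Use a vertex for each pair of state and head position. One flip reads the scanned cell, and a second flip, where needed, writes the required value.

We modify the program in two ways which do not affect halting. First, insert into each edge a path of $6p$ new vertices that flips each bit six times in succession, without branching. We call this a \emph{sweep}. Second, take two copies of every vertex to record the parity of the step number. The resulting graph is bipartite and has one halting vertex on each side. Any $L=12p$ consecutive steps contain a complete sweep. Let $M\ge L$ be the number of vertices.

Fix $\theta\in(0,1/2)$. Choose positive rationals $\kappa\le\theta/3$ and $\lambda$ with $\lambda^2=2+4\kappa^2$. For example, take $\lambda=1/z+z/2$ and $2\kappa=1/z-z/2$ with rational $z$ just below $\sqrt2$. Implied constants below depend only on this choice. In \eqref{vertex}, give the non-halting vertices distinct values $\tau_s=\nu\kappa/(2M)$ with $\nu\in\{1,\dots,M\}$, and give the halting vertices $\tau_s=1$. For each non-halting $s$ and each $\sigma=\pm1$, take the equation
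\begin{equation}\label{fliprow}
\ve a_{s,\sigma}^T\ve y=-\frac\lambda2,\qquad
\ve a_{s,\sigma}=\frac1\lambda\bigl(\ve w_s-\ve w_{t(s,\sigma)},\ 2\kappa\sigma\ve 1_{j(s)}\bigr),
\end{equation}
where $\ve 1_j$ is the $j$th coordinate vector of $\R^p$. Add the two equations $y_5=\pm\lambda/2$. This system has $n=p+4$ unknowns and $m=2M-2$ rational unit rows. By the last two equations, $\ve x=\ve 0$ is a Chebyshev solution, with $\eps=\lambda/2$. We represent the configuration $(s,\ve u)$ by the point $(\ve w_s,\kappa\ve u)$.

\begin{lemma}\label{lem:flip}
Let $\gamma=\kappa^2/(16M^2)$. At a non-halting configuration $(s,\ve u)$, the equation \eqref{fliprow} with $\sigma=u_{j(s)}$ has residual $2\eps$, and projecting onto it gives the next configuration. All other residuals there have magnitude at most $2\eps-\gamma$. At a halting configuration, all residuals have magnitude at most $\eps+\kappa$.
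\end{lemma}

\begin{proof}
At $\ve y=(\ve w_s,\kappa\ve u)$ we have
\[
\lambda\,\ve a_{s',\sigma}^T\ve y=(\ve w_{s'}-\ve w_{t(s',\sigma)})^T\ve w_s+2\kappa^2\sigma u_{j(s')} .
\]
This has magnitude at most $1+2\kappa^2=\lambda^2/2$, so the residuals of \eqref{fliprow} lie in $[0,\lambda]$.

Suppose that $s$ is non-halting. For $s'=s$ and $\sigma=u_{j(s)}$ the residual is $\lambda$, and $\ve y-\lambda\ve a_{s,\sigma}$ represents the next configuration. The wrong sign lowers the displayed expression by $4\kappa^2$. A wrong vertex lowers it by at least $\frac12\|\ve w_s-\ve w_{s'}\|^2\ge\kappa^2/(8M^2)$. Since $\lambda<2$, the residual drops by at least $\gamma$ in both cases.

If $s$ is halting, then $\ve w_{s'}^T\ve w_s\le\kappa$ for every non-halting $s'$. The residuals of \eqref{fliprow} are then at most $\eps+(\kappa+2\kappa^2)/\lambda\le\eps+\kappa$. At every configuration, the last two equations have residuals of magnitude at most $\eps+\kappa\le2\eps-\gamma$.
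\end{proof}

The program may run for exponentially many steps, so errors must be prevented from accumulating. This is the purpose of the sweeps.

\begin{lemma}\label{lem:sweep}
The matrix $A$ has full column rank. If $\ve a_1,\dots,\ve a_L$ are the rows used in $L$ consecutive steps of the program, then
\[
\bigl\|(I-\ve a_L\ve a_L^T)\cdots(I-\ve a_1\ve a_1^T)\bigr\|\le1-\Omega(M^{-10}).
\]
\end{lemma}

\begin{proof}
Suppose that $|\ve a^T\ve d|\le\beta$ for every row $\ve a$ used in one sweep. We claim that
\begin{equation}\label{span}
\|\ve d\|=O(M^4\beta).
\end{equation}
Let $s_1,\dots,s_6$ be the first six vertices of the sweep. The memory is the same at $s_1$, $s_3$ and $s_5$. Hence each of $(\ve w_{s_1}-\ve w_{s_3},\ve 0)$ and $(\ve w_{s_3}-\ve w_{s_5},\ve 0)$ is $\lambda$ times a sum of two of the rows, and its inner product with $\ve d$ is $O(\beta)$. These vectors are two sides of a triangle inscribed in the unit circle of one of the two control planes. The sides of that triangle have lengths between $\kappa/(2M)$ and $2$. Its area is one quarter of their product, and so is $\Omega(M^{-3})$. By Cramer's rule, the component of $\ve d$ in this plane has norm $O(M^3\beta)$.

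The vertices $s_2,s_4,s_6$ give the same bound in the other plane. Every bit is flipped during the sweep, so \eqref{fliprow} now bounds each remaining coordinate of $\ve d$ by $O(M^3\beta)$. This proves \eqref{span}. Taking $\beta=0$ gives full column rank.

Now let $\|\ve d_0\|=1$ and $\ve d_k=(I-\ve a_k\ve a_k^T)\ve d_{k-1}$, and put
\[
\Delta^2=1-\|\ve d_L\|^2=\sum_{k=1}^L(\ve a_k^T\ve d_{k-1})^2 .
\]
Then $|\ve a_k^T\ve d_0|\le\sum_{j\le k}|\ve a_j^T\ve d_{j-1}|\le M\Delta$ for every $k$. The $L$ steps contain a sweep, so \eqref{span} gives $\Delta=\Omega(M^{-5})$. Finally, $\|\ve d_L\|\le1-\Delta^2/2$.
\end{proof}

Combining the two lemmas gives our last result.

\begin{theorem}\label{thm:robust}
For every $\theta\in(0,1/2)$ there is $\eta_0>0$ for which the following problem is PSPACE-hard. Given a rational inconsistent system of full column rank, a Chebyshev solution $\ve x$ and a rational starting point, put $\eta=\eta_0m^{-13}$ and distinguish between two cases:
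\begin{enumerate}
\item[(i)] every $\eta$-run has an iterate with $\|A\ve x_k-\ve b\|_\infty\le(1+\theta)\|\ve e\|_\infty$;
\item[(ii)] every iterate of every $\eta$-run has $\|A\ve x_k-\ve b\|_\infty>(2-\theta)\|\ve e\|_\infty$.
\end{enumerate}
Moreover, for every $n\ge5$ there is an instance of case (i) with $m=O(n^2)$ in which every $\eta$-run obeys the inequality in (ii) for all $k<2^{n-4}$.
\end{theorem}

\begin{proof}
The system above can be computed from the flip program in polynomial time. Let $\ve y_k$ represent the configuration after $k$ steps. Consider an $\eta$-run $(\ve x_k)$ from $\ve y_0$, and put $\ve d_k=\ve x_k-\ve y_k$. Suppose that its first $k$ selections are the rows $\ve a_1,\dots,\ve a_k$ used by the program. Then
\[
\ve d_j=(I-\ve a_j\ve a_j^T)\ve d_{j-1}+\ve z_j\quad(1\le j\le k),\qquad \|\ve d_0\|,\|\ve z_j\|\le\eta .
\]
Lemma \ref{lem:sweep} gives a bound independent of $k$:
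\[
\|\ve d_k\|\le\eta\sum_{j\ge0}\bigl(1-\Omega(M^{-10})\bigr)^{\lfloor j/L\rfloor}=O(M^{11}\eta).
\]
Since $m\ge M$, a sufficiently small $\eta_0$ ensures $2\|\ve d_k\|+\eta<\gamma$. If the program has not halted, Lemma \ref{lem:flip} then forces the next selection to agree with the program as well. By induction,
\[
\|\ve d_k\|<\gamma/2\le\kappa\eps
\]
up to and including the halting time, or for all $k$ if the program does not halt.

Before halting, the residual exceeds $(2-\kappa)\eps>(2-\theta)\eps$. At the halting time it is at most $\eps+\kappa+\kappa\eps\le(1+3\kappa)\eps\le(1+\theta)\eps$. Thus (i) holds if the program halts, and (ii) holds otherwise.

For the last assertion, use a binary counter with $p=n-4$ bits, all initially $-1$, started at vertex $1$. Vertex $j$ flips bit $j$. It returns to vertex $1$ if the old value was $-1$, and proceeds to vertex $j+1$ otherwise. Vertex $p+1$ is halting. This program halts after at least $2^p$ steps, and inserting the sweeps gives $M=O(p^2)$.
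\end{proof}

For any $1<c<2$ we may choose $\theta$ with $1+\theta<c<2-\theta$. The two cases of Theorem \ref{thm:robust} then say that \eqref{stop} is met by every $\eta$-run or by none.

\section{Conclusion}

The constant $4$ in the stopping criterion of \cite{HN} can be lowered to exactly $2$ without losing guaranteed termination. For $1\le c<2$, termination is undecidable even for one perfectly conditioned system, so no computable condition on the data can characterize it. Allowing small errors in each iteration still leaves a PSPACE-hard problem for $1<c<2$.

Our proof at $c=2$ gives no explicit bound on the number of iterations, and it would be useful to have one. We also do not know the least number of unknowns for which Theorem \ref{thm:undec} holds. Finally, the hard systems here are specially constructed, and the range of constants that can safely be used on random systems remains to be determined.

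\end{document}
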